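\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\davg}{d_{\mathrm{avg}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\UG}{\mathcal{U}_G}
\DeclareMathOperator{\tr}{tr}

\title{Learning states and unitaries of bounded gate complexity\\ by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General quantum states are expensive to learn, but the outputs of small circuits are not. Zhao, Lewis, Kannan, Quek, Huang and Caro showed that learning a pure state made by $G$ two-qubit gates to trace distance $\epsilon$ takes $\tilde\Theta(G/\epsilon^2)$ copies, with no dependence on the number of qubits. We give a short, elementary proof. Both bounds come from one number, the dimension of the span of the $N$-th tensor powers of the candidate states. The upper bound is an analysis of plain maximum likelihood by Cramer's rule and the Cauchy--Schwarz inequality. The proof uses no covering or packing nets, classical shadows, hypothesis selection or entropy inequalities. The same lemmas also give the companion theorem on average-case learning of unitaries.
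\end{abstract}

\section{Introduction}

Tomography of an arbitrary $n$-qubit state consumes a number of copies exponential in $n$~\cite{HHJWY,OW}. A state made in a laboratory is far from arbitrary, since it comes from a circuit of moderate size. Aaronson~\cite{Aar} showed that polynomially many copies are enough for such states. Zhao, Lewis, Kannan, Quek, Huang and Caro~\cite{ZLK} then found the right dependence on the circuit size for two tasks:
\begin{enumerate}
\item From copies of a pure state prepared by $G$ two-qubit gates, estimate the state to trace distance $\epsilon$.
\item From queries to a product of $G$ two-qubit gates, estimate this unitary to average-case error $\epsilon$.
\end{enumerate}
The gates are arbitrary, and their positions are unknown. Up to logarithms, both tasks have a cost linear in $G$.

The answer is simple, but its proof draws on much of quantum learning theory. For states, Ref.~\cite{ZLK} discretizes the circuits by a covering net and runs quantum hypothesis selection~\cite{BO} on top of classical shadows~\cite{HKP}. It imports the lower bound from a packing and Holevo-information argument~\cite{HHJWY}. Yet a circuit with a given layout is described by just $16G$ matrix entries, which suggests a question.
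\begin{center}
\textit{Can the sample complexity be read off directly from the parameters of the circuit?}
\end{center}

We show that it can. For a set $S$ of vectors, let
\begin{equation}
D_N(S)=\dim\operatorname{span}\{\phi^{\otimes N}:\phi\in S\}.
\end{equation}
Given $N$ copies of a state from $S$, maximum likelihood fails with probability at most $D_N(S)\,e^{-N\epsilon^2/8}$. Conversely, no learner succeeds with probability more than $D_N(S)$ times that of the best blind guess. For circuits, $D_N(S)$ is bounded by counting monomials in the gate entries.

\section{Results}

The main theorem of Ref.~\cite{ZLK} is the one on states, and it is our main subject. We also derive its counterpart for unitaries. Table~\ref{tab} compares the ingredients of the old and new proofs.

Throughout, $n\ge2$ and $G\ge1$. We write $\UG$ for the set of $n$-qubit unitaries that are products of $G$ two-qubit gates, and $S_G=\{U\ket{0^n}:U\in\UG\}$. One-qubit gates and the identity count as two-qubit gates. All implied constants are universal.

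\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Step & Ref.~\cite{ZLK} & This paper\\
\midrule
Size of the class & covering nets & counting monomials\\
Choosing an estimate & shadows, hypothesis selection & maximum likelihood, Cramer's rule\\
Independence of $n$ & Bernstein, gentle measurement & union bound, exact symmetry\\
State lower bound & packing net, Holevo, Fano & dimension times volume\\
Unitary lower bound & fractional queries, discrimination bound & the same, after Taylor expansion\\
\bottomrule
\end{tabular}
\caption{\textbf{Ingredients of the two proofs.}}
\label{tab}
\end{table}

\subsection{Learning quantum states}

Let $N^\star$ be the least number of copies from which some algorithm, for every $\psi\in S_G$, outputs a state $\hat\rho$ with $\dtr(\hat\rho,\psi)\le\epsilon$ with probability at least $1-\delta$. Here $\dtr$ is the trace distance.

\begin{theorem}[State learning; cf.\ {\cite[Theorem 1]{ZLK}}]\label{thm:state}
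For $0<\epsilon\le1/8$ and $0<\delta\le1/3$,
\begin{equation}
\Omega\!\left(\frac{\min\{G,2^n\}+\log(1/\delta)}{\epsilon^2}\right)\le N^\star\le
\bigo\!\left(\frac{\min\{G\log(G/\epsilon),2^n\}+\log(1/\delta)}{\epsilon^2}\right).
\end{equation}
The upper bound is attained by a learner that outputs a $G$-gate circuit. In particular, $N^\star=\tilde\Theta(G/\epsilon^2)$ for $G\le2^n$ and constant $\delta$.
\end{theorem}

Both sides are at least as strong as in the detailed form of the theorem in Appendix~B of Ref.~\cite{ZLK}, whose lower bound has $G/\log(G/\epsilon)$ in place of $G$. Propositions~\ref{prop:up} and~\ref{prop:low} give the bounds for all $\delta\in(0,1)$, including the factor $1-\delta$ that appears there.

The closest earlier learner is that of Chung and Lin~\cite{CL}; see also Ref.~\cite{HH}. Building on Sen~\cite{Sen}, it applies random measurements and maximum likelihood to a \emph{finite} class of pure states. Yang, Xiao and Zhu~\cite{YXZ} analyze maximum likelihood over \emph{all} pure states through the Hellinger distance. Our contribution is Lemma~\ref{lem:ml}, which handles any compact class exactly, in a few lines. This removes both the net and the need for a learner that tolerates a target lying off the net.

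The improved lower bound should not be regarded as new. It also follows from standard state preparation and the tomography bound of Scharnhorst, Spilecki and Wright~\cite{SSW}, which uses higher moments of the fidelity. We give a direct volume argument, which also serves for unitaries.

\subsection{Learning quantum unitaries}

For unitaries, the error is $\davg(U,V)=(\E_\phi\,\dtr(U\phi,V\phi)^2)^{1/2}$, where $\phi$ is Haar-random.

\begin{theorem}[Average-case unitary learning; cf.\ {\cite[Theorem 4]{ZLK}}]\label{thm:unitary}
Let $0<\epsilon\le1/8$. An unknown $U\in\UG$ can be learned to error $\epsilon$ in $\davg$, with probability at least $2/3$, from
\begin{equation}
\bigo\!\left(G\log(G/\epsilon)\,\min\{1/\epsilon^2,\sqrt{2^n}/\epsilon\}\right)
\end{equation}
queries to $U$. Every such learner makes $\Omega(\min\{G,4^n\}/\epsilon)$ queries, even if it may also query $U^\dagger$ and the controlled versions of both.
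\end{theorem}

We do not revisit the other results of Ref.~\cite{ZLK}, such as those on ancilla-free learning, diamond distance and computational hardness.

\section{Discussion}

Three limitations deserve mention. Firstly, our learner measures in Haar-random bases, whereas Ref.~\cite{ZLK} uses random Clifford bases, which are easier to implement. The theorems concern only copies and queries, and both learners end with a computationally inefficient search.

Secondly, the argument depends on purity. For a pure state, the square root of the likelihood is the modulus of a linear function of $\phi^{\otimes N}$. This fails for mixed states.

Thirdly, a factor of $\log(G/\epsilon)$ still separates the two sides of Theorem~\ref{thm:state}. We do not determine how much of it is necessary.

\section{Methods}

This section outlines the arguments and says where their ingredients come from. The appendices contain the complete proofs.

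\subsection{Sample complexity upper bounds}

A fixed wrong hypothesis beats the truth in likelihood with probability at most their Hellinger affinity. This is a classical fact of statistics; see, e.g., Ref.~\cite{Bir}. The difficulty is that there is a continuum of wrong hypotheses. Among their tensor powers we choose a basis of maximal volume. This is the device behind Auerbach's lemma, known in online learning as a barycentric spanner~\cite{AK}. Every wrong hypothesis has coefficients of modulus at most one in this basis, so at most $D_N(S)$ hypotheses control all the others. To bound $D_N(S)$, we use that amplitudes are polynomials in the gate entries, as Caro and Datta~\cite{CD} did to bound pseudo-dimension.

To remove the dependence on $n$, we keep the plan of Ref.~\cite{ZLK}, which draws on junta learning~\cite{CNY}: find the active qubits, postselect the others on zero, and relabel. Its analysis becomes short because we project the hypotheses along with the unknown state. For unitaries, we likewise keep the Choi states and the bootstrap of Refs.~\cite{ZLK,HKOT}.

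\subsection{Sample complexity lower bounds}

States confined to $D$ dimensions improve on blind guessing by a factor of at most $D$. This is Nayak's argument~\cite{Nay}; Walter and Renes~\cite{WR} give related volume bounds for continuous parameters. We apply it to Haar-random states on about $\log_2G$ qubits. Concentrating the gates on so few qubits is the idea of Ref.~\cite{ZLK}.

For unitaries we follow Refs.~\cite{ZLK,HKOT} in handing the learner a root of a hard unitary. A truncated Taylor series then puts the learner's final state near a space of small dimension, in the spirit of Ref.~\cite{FGGS}. This replaces the fractional-query simulation and the discrimination bound of Ref.~\cite{BMQ} used in those works.

\appendix

\section{Preliminaries}

\subsection{Standard facts}

The proof of Theorem~\ref{thm:state} takes only the following textbook facts about quantum states for granted.
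\begin{enumerate}
\item[(F1)] For unit vectors $\phi,\psi$, the operator $\proj\phi-\proj\psi$ has eigenvalues $t$, $-t$ and otherwise zero, where $t=\dtr(\phi,\psi)=\sqrt{1-|\ip\phi\psi|^2}$. The probabilities of any measurement event under $\phi$ and $\psi$ differ by at most $t$.
\item[(F2)] The vectors $\phi^{\otimes N}$ with $\phi\in\mathbb C^d$ span the symmetric subspace, of dimension $s_N=\binom{N+d-1}{d-1}$. Its projector is $s_N\int\proj\phi^{\otimes N}d\phi$, where $d\phi$ is the Haar measure~\cite{Har}.
\item[(F3)] The squared moduli of the coordinates of a Haar-random state in $\mathbb C^d$ are uniform on the simplex. Hence a $\dtr$-ball of radius $r\le1$ about a pure state has measure $r^{2(d-1)}$.
\end{enumerate}

\subsection{Learning and the dimension of tensor powers}

Let $g$ be a standard complex Gaussian vector in $\mathbb C^d$, with law $\gamma$. Since $\E_\gamma\proj g=I$, the operators $\proj g\,\gamma(dg)$ form a measurement. On the state $\psi$, its outcome has density $|\ip g\psi|^2$ with respect to $\gamma$. We call it the \emph{Gaussian measurement}. Our learner uses only the direction of $g$, which can be obtained by measuring in a Haar-random basis.

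\begin{lemma}[One copy separates two states; cf.\ \cite{Sen,YXZ}]\label{lem:one}
If $\dtr(\phi,\psi)=t$, then $\E_\gamma\,|\ip g\phi|\,|\ip g\psi|\le1-t^2/8$.
\end{lemma}

\begin{proof}
Put $X=|\ip g\phi|$, $Y=|\ip g\psi|$ and $a=\E XY$. By (F1), $X^2-Y^2$ is distributed as $t(|g_1|^2-|g_2|^2)$. The variables $|g_1|^2,|g_2|^2$ are independent exponentials of mean one, so their difference has mean absolute value one. Since $\E X^2=\E Y^2=1$, Cauchy--Schwarz gives
\[
t^2=\bigl(\E|X^2-Y^2|\bigr)^2\le\E(X-Y)^2\;\E(X+Y)^2=4(1-a^2).
\]
Thus $a\le\sqrt{1-t^2/4}\le1-t^2/8$.
\end{proof}

The next lemma is the main step.

\begin{lemma}[Small dimension suffices for learning]\label{lem:ml}
Let $S$ be a compact set of unit vectors, and let $\psi\in S$. Apply the Gaussian measurement to each of $N$ copies of $\psi$, with outcomes $g^{(1)},\dots,g^{(N)}$. Let $\hat\psi$ maximize
\[
L(\phi)=\bigl|\ip{g^{(1)}\otimes\dots\otimes g^{(N)}}{\phi^{\otimes N}}\bigr|
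\]
over $\phi\in S$. Then, for $0<\eta\le1$,
\begin{equation}
\Pr[\dtr(\hat\psi,\psi)\ge\eta]\le D_N(S)\,(1-\eta^2/8)^N.
\end{equation}
\end{lemma}

\begin{proof}
The set $F=\{\phi\in S:\dtr(\phi,\psi)\ge\eta\}$ is compact, and we may assume it is nonempty. Its $N$-th tensor powers span a space of dimension $r\le D_N(S)$. Choose $\phi_1,\dots,\phi_r\in F$ to maximize $|\det(\phi_1^{\otimes N},\dots,\phi_r^{\otimes N})|$, computed in a fixed basis of that space. The maximum is positive, and the choice does not depend on the outcomes. By Cramer's rule and maximality, every $\phi\in F$ satisfies
\[
\phi^{\otimes N}=\sum_{j=1}^rc_j\,\phi_j^{\otimes N}\quad\text{with all }|c_j|\le1,
\qquad\text{and hence}\qquad L(\phi)\le\sum_{j=1}^rL(\phi_j).
\]
So if $\hat\psi\in F$, then $L(\psi)\le L(\hat\psi)\le\sum_jL(\phi_j)$. The outcomes have density $L(\psi)^2$ with respect to $\gamma^{\otimes N}$. Therefore
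\[
\Pr[\hat\psi\in F]=\E_{\gamma^{\otimes N}}\bigl[L(\psi)^2\,\mathbf 1_{\hat\psi\in F}\bigr]
\le\sum_{j=1}^r\E_{\gamma^{\otimes N}}\bigl[L(\psi)L(\phi_j)\bigr]\le r\,(1-\eta^2/8)^N.
\]
In the last step, each expectation factors over the $N$ copies, and Lemma~\ref{lem:one} bounds each factor.
\end{proof}

\begin{lemma}[Dimension limits learning; cf.\ \cite{Nay}]\label{lem:vol}
Let a random parameter $x$ be encoded in a vector $v_x$, with $\|v_x\|\le1$, in a fixed subspace of dimension $D$. Let $C_x$ be the set of correct answers for $x$, and suppose that $\Pr_x[y\in C_x]\le\beta$ for every answer $y$. Then every measurement $\mathsf M$ satisfies
\[
\E_x\langle v_x|\mathsf M(C_x)|v_x\rangle\le D\beta.
\]
\end{lemma}

\begin{proof}
Let $P$ project onto the subspace. The measure $\nu(\cdot)=\tr(P\,\mathsf M(\cdot))$ has total mass $D$. Since $\proj{v_x}\le P$, the left side is at most $\E_x\nu(C_x)=\int\Pr_x[y\in C_x]\,\nu(dy)\le D\beta$.
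\end{proof}

\section{Learning quantum states}

Theorem~\ref{thm:state} is the combination of Propositions~\ref{prop:up} and~\ref{prop:low}.

\subsection{Sample complexity upper bound}

\begin{prop}[State learning upper bound]\label{prop:up}
Let $0<\epsilon\le1/2$ and $0<\delta<1$. From
\[
\bigo\bigl((\min\{G\log(G/\epsilon),2^n\}+\log(1/\delta))/\epsilon^2\bigr)
\]
copies of $\psi\in S_G$, one can find $\hat\phi\in S_G$ such that $\dtr(\hat\phi,\psi)\le\epsilon$ with probability at least $1-\delta$.
\end{prop}

For a set $B$ of qubits, let $\Pi_B$ project onto the subspace in which every qubit outside $B$ is $\ket0$.

\begin{lemma}[Counting monomials]\label{lem:count}
$D_N(\Pi_BS_G)\le(|B|+2G)^{2G}\,(N+1)^{16G}$.
\end{lemma}

\begin{proof}
Fix a set $C\supseteq B$ of $\min\{n,|B|+2G\}$ qubits. If $R$ permutes the qubits outside $B$, then $\Pi_BR=\Pi_B$, so $\Pi_BU\ket{0^n}=\Pi_BRUR^{-1}\ket{0^n}$. A circuit touches at most $2G$ qubits, so we may assume that all its gates act inside $C$. This leaves at most $|C|^{2G}$ layouts.

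For each layout, $(\Pi_BU\ket{0^n})^{\otimes N}$ is a vector-valued polynomial in the $16G$ gate entries, of degree at most $N$ in each entry. Its values lie in the span of its coefficient vectors, of which there are at most $(N+1)^{16G}$.
\end{proof}

With $B$ equal to the set of all qubits, Lemmas~\ref{lem:ml} and~\ref{lem:count} already give the bound in terms of $G$, up to an additive $G\log n/\epsilon^2$. To remove that term, we first find a small $B$.

\begin{proof}[Proof of Proposition~\ref{prop:up}]
Put $\eta=\epsilon/3$. Say that $\phi$ \emph{fits} $B$ if $\|\Pi_B\phi\|^2\ge1-\eta^2$. In that case $\phi_B=\Pi_B\phi/\|\Pi_B\phi\|$ satisfies $\dtr(\phi,\phi_B)\le\eta$ by (F1). The learner uses $2M$ copies:
\begin{enumerate}
\item Measure $M$ copies in the computational basis. Let $B$ be the set of qubits that ever read $1$.
\item Measure $\{\Pi_B,I-\Pi_B\}$ on the other $M$ copies. Keep the $K$ copies that give $\Pi_B$.
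\item Apply Lemma~\ref{lem:ml} to these, with the compact set $T=\{\phi_B:\phi\in S_G\text{ fits }B\}$. Output a $\hat\phi\in S_G$ that fits $B$ and for which $\hat\phi_B$ is the maximizer.
\end{enumerate}

The set $B$ lies within the at most $2G$ qubits touched by the circuit for $\psi$, so it has at most $4^G$ possible values. A value $B_0$ occurs with probability at most $\|\Pi_{B_0}\psi\|^{2M}$, because all $M$ strings must vanish outside $B_0$. Hence $\psi$ fits $B$ except with probability at most $4^Ge^{-M\eta^2}$.

Condition on such a $B$. The kept copies are in the state $\psi_B\in T$, and $K$ is binomial with success probability $p=\|\Pi_B\psi\|^2\ge1/2$. By Lemma~\ref{lem:count}, $D_K(T)\le D:=(4G)^{2G}(M+1)^{16G}$. By Lemma~\ref{lem:ml},
\[
\Pr[\dtr(\hat\phi_B,\psi_B)\ge\eta]\le D\,\E(1-\eta^2/8)^K=D\,(1-p\eta^2/8)^M\le D\,e^{-M\eta^2/16}.
\]
Outside this event, $\dtr(\hat\phi,\psi)\le3\eta=\epsilon$. The total failure probability is thus at most $2De^{-M\epsilon^2/144}$.

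For $0<\kappa\le1$, the inequality $M+1\le ae^{M/a}$ with $a=32G/\kappa$ gives
\begin{equation}\label{eq:absorb}
(M+1)^{16G}e^{-\kappa M}\le(32G/\kappa)^{16G}e^{-\kappa M/2}.
\end{equation}
So the failure probability is at most $(G/\epsilon)^{\bigo(G)}e^{-M\epsilon^2/288}$. This is at most $\delta$ for some $M=\bigo((G\log(G/\epsilon)+\log(1/\delta))/\epsilon^2)$.

For the term $2^n$, we ignore the circuit and use Hayashi's measurement~\cite{Hay}, namely $s_{2M}\proj\phi^{\otimes2M}d\phi$ on $2M$ copies, with $d=2^n$. By (F2),
\[
\Pr[\dtr(\phi,\psi)\ge\eta]\le s_{2M}(1-\eta^2)^M\!\int|\ip\phi\psi|^{2M}d\phi
=\frac{s_{2M}}{s_M}(1-\eta^2)^M\le2^{d}e^{-M\eta^2}.
\]
This is at most $\delta$ for some $M=\bigo((2^n+\log(1/\delta))/\epsilon^2)$. Replacing $\phi$ by a nearest element of $S_G$ at most doubles the error.
\end{proof}

\subsection{Sample complexity lower bound}

\begin{prop}[State learning lower bound]\label{prop:low}
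There is an $m\ge\min\{G,2^n\}/24$ such that, for all $\epsilon>0$ and $0<\delta<1$,
\begin{equation}\label{eq:low}
N^\star\ge m\left(\frac{1-\delta}{4e\epsilon^2}-1\right).
\end{equation}
If $\epsilon\le1/8$ and $\delta\le1/3$, then $N^\star=\Omega((m+\log(1/\delta))/\epsilon^2)$.
\end{prop}

We need a standard construction, whose proof we recall.

\begin{lemma}[State preparation \cite{MVBS,SBM}]\label{lem:prep}
Every $k$-qubit state can be prepared with at most $6\cdot2^k$ gates.
\end{lemma}

\begin{proof}
For a Pauli matrix $\sigma\in\{Y,Z\}$, let $R(\theta)=\sum_{x\in\{0,1\}^j}\proj x\otimes e^{i\theta_x\sigma}$. Split off the last bit, $x=(y,b)$, and write $\theta_{yb}=\alpha_y+(-1)^b\beta_y$. Since $X\sigma X=-\sigma$, we have $R(\theta)=R(\alpha)\,\mathrm{CNOT}\,R(\beta)\,\mathrm{CNOT}$, where $b$ controls the CNOTs. By induction, $R(\theta)$ takes at most $3\cdot2^j-2$ gates.

Every $(j+1)$-qubit state has the form $\sum_xa_x\ket x\otimes e^{i\theta_xZ}e^{i\theta'_xY}\ket0$. So it arises from a $j$-qubit state by two such operations. Summing over $0\le j<k$ gives the bound.
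\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Let $k\le n$ be maximal such that $S_G$ contains every state of the first $k$ qubits, padded with zeros. Then $k\ge1$, and $2^k\ge\min\{2^n,G/12\}$ by Lemma~\ref{lem:prep}. Put $m=2^k-1$, and give the learner $N=N^\star$ copies of a Haar-random state of these $k$ qubits.

The states for which a given answer $\hat\rho$ is correct lie within $2\epsilon$ of any one of them. By (F3), they have measure at most $(2\epsilon)^{2m}$. Lemma~\ref{lem:vol} and (F2) give
\[
1-\delta\le\binom{N+m}{m}(2\epsilon)^{2m}\le\bigl(4e\epsilon^2(1+N/m)\bigr)^m.
\]
Taking $m$-th roots and using $(1-\delta)^{1/m}\ge1-\delta$ proves \eqref{eq:low}.

Now let $\epsilon\le1/8$ and $\delta\le1/3$. Then \eqref{eq:low} gives $N\ge m/(24\epsilon^2)$. The learner also distinguishes two one-qubit states at distance $3\epsilon$, with error probability at most $\delta$. By (F1), $1-2\delta\le\sqrt{1-(1-9\epsilon^2)^N}$. Equivalently, $(1-9\epsilon^2)^N\le4\delta(1-\delta)$, so $N=\Omega(\log(1/\delta)/\epsilon^2)$. This last step is the usual two-point argument, as in Ref.~\cite{ZLK}.
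\end{proof}

This completes the proof of Theorem~\ref{thm:state}.

\section{Learning quantum unitaries}

We now prove Theorem~\ref{thm:unitary}. Let $d=2^n$. The Choi state of $U$ is obtained by applying $U$ to one half of $n$ Bell pairs, which takes one query. The trace distance between two Choi states is
\[
\Delta(U,V)=\sqrt{1-|\tr(V^\dagger U)|^2/d^2}.
\]
It ignores phases and is invariant under left and right multiplication by unitaries. Fact (F2) with $N=2$ gives $\davg^2=\frac d{d+1}\Delta^2$, so $\davg\le\Delta\le2\davg$.

\subsection{Average-case query complexity upper bounds}

The $1/\epsilon$ rate rests on the fact that powers magnify distances near the identity.

\begin{lemma}[Magnification; cf.\ \cite{HKOT,ZLK}]\label{lem:mag}
Let $r=1/(8\sqrt d)$, and let $p$ be a positive integer. If unitaries $A,B$ satisfy $\Delta(A,I),\Delta(B,I)\le r/p$, then $\Delta(A^p,B^p)\ge\frac p2\Delta(A,B)$.
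\end{lemma}

\begin{proof}
Write $|X|_2=\sqrt{\tr(X^\dagger X)/d}$, so that the operator norm obeys $\|X\|\le\sqrt d\,|X|_2$. For any unitaries $U,V$, the distance $\Delta(U,V)$ is the $|\cdot|_2$-norm of the traceless part of $V^\dagger U$. Also $\min_\theta|e^{i\theta}U-V|_2\le\sqrt2\,\Delta(U,V)$.

Let $t=\Delta(A,B)\le2r/p$. Choose the phase of $B$ so that $|B-I|_2\le\sqrt2\,r/p$. Then choose the phase of $A$ so that $E=B^{-1}A-I$ has $|E|_2\le\sqrt2\,t$. It follows that $\|A-I\|+\|B-I\|\le4\sqrt{2d}\,r/p=1/(\sqrt2\,p)$. In the telescoping sum
\[
B^{-p}A^p-I=\sum_{j=0}^{p-1}B^{-j}EA^j,
\]
the $j$-th term differs from $E$ by at most $j(\|A-I\|+\|B-I\|)|E|_2\le jt/p$ in $|\cdot|_2$. So the sum is within $pt/2$ of $pE$. Taking traceless parts gives $\Delta(A^p,B^p)\ge pt-pt/2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:unitary}]
Let $R$ prepare the $n$ Bell pairs with one gate per pair. In $R^\dagger(U\otimes I)R\ket{0^{2n}}$, the gates on pairs that $U$ does not touch cancel. This state therefore needs at most $5G$ gates. Learn it to error $\epsilon/2$ by Proposition~\ref{prop:up}, and output the element of $\UG$ whose state is nearest to the estimate. This takes $\bigo(G\log(G/\epsilon)/\epsilon^2)$ queries.

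For the other bound we may assume $\epsilon\le1/\sqrt d$. Let $P$ be the largest power of two not exceeding $1/(\sqrt d\,\epsilon)$. We use Lemma~\ref{lem:ml} repeatedly, always with $N$ copies and $\eta=r/4$. First apply it to the Choi states of $\UG$, obtaining $V$ with $\Delta(U,V)\le r$.

Then, for $p=1,2,4,\dots,P$, suppose that $\Delta(U,V)\le r/p$. Apply Lemma~\ref{lem:ml} to the Choi state of $(UV^\dagger)^p$, which costs $p$ queries per copy. The candidates are the Choi states of
\[
(WV^\dagger)^p,\qquad W\in\UG,\quad\Delta(W,V)\le r/p.
\]
If the round succeeds, Lemma~\ref{lem:mag} shows that the selected $W$ has $\Delta(U,W)\le r/(2p)$. Replace $V$ by $W$. At the end, $\Delta(U,V)\le r/(2P)\le\epsilon$.

Counting monomials as in Lemma~\ref{lem:count} gives $D_N\le n^{2G}(pN+1)^{16G}$ in each round. Since $n,p,d\le\epsilon^{-2}$, inequality \eqref{eq:absorb} shows that some $N=\bigo(dG\log(G/\epsilon))$ makes each round fail with probability at most $\epsilon/9$. There are $2+\log_2P\le3/\epsilon$ rounds. They use $\bigo(NP)=\bigo(\sqrt d\,G\log(G/\epsilon)/\epsilon)$ queries in total.
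\end{proof}

\subsection{Average-case query complexity lower bound}

We use two published facts. Every $k$-qubit unitary is a product of $\bigo(4^k)$ two-qubit gates~\cite{VMS}. A Haar-random unitary $W$ of any dimension satisfies $\E|\tr W|^{2j}\le j!$ for all integers $j\ge0$~\cite{Rai}, and hence $\E\,e^{|\tr W|^2/2}\le2$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:unitary}]
Let $k\le n$ be maximal such that $\UG$ contains every unitary on the first $k$ qubits. Then $q=2^k$ satisfies $q\ge4$ and $q^2=\Omega(\min\{G,4^n\})$. Write a Haar-random unitary on these qubits as $W=e^{iH}$, with $\|H\|\le\pi$. Put $p=\lfloor1/(8\epsilon)\rfloor$, and run a $Q$-query learner on $U=e^{iH/p}$.

If the answer $\hat U$ is correct, then $\Delta(\hat U^p,W)\le p\,\Delta(\hat U,U)\le1/4$. So the $W$ for which a given answer is correct lie within distance $1/2$ of any one of them. By Haar invariance and Markov's inequality, they have measure at most
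\[
\beta=\Pr\bigl[|\tr W|^2\ge3q^2/4\bigr]\le2e^{-3q^2/8}.
\]

Defer all measurements, and let $v_H$ be the learner's final state. Each query has the form $e^{i\Lambda\otimes H/p}$, where the control operator $\Lambda$ has eigenvalues in $\{0,1,-1\}$. Expand these exponentials. The part of $v_H$ of degree $j$ in the entries of $H$ has norm at most $\lambda^j/j!$, where $\lambda=\pi Q/p$.

Let $J=\lfloor q^2/20\rfloor$, and suppose that $\lambda\le(J+1)/(10e)$. The terms of degree above $J$ then have total norm at most $\sum_{j>J}(e\lambda/j)^j\le1/9$. The other terms lie in a fixed subspace, whose dimension $D$ is bounded by the number of monomials:
\[
D\le\binom{J+q^2}{J}\le(21e)^{q^2/20}\le e^{q^2/4}.
\]
Projecting $v_H$ onto this subspace changes the probability of any event by at most $2/9$. By Lemma~\ref{lem:vol}, the learner succeeds with probability at most
\[
D\beta+\tfrac29\le2e^{-q^2/8}+\tfrac29\le2e^{-2}+\tfrac29<\tfrac23,
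\]
a contradiction. Hence $\lambda>q^2/(200e)$, and $Q=\Omega(pq^2)=\Omega(\min\{G,4^n\}/\epsilon)$.
\end{proof}

\end{document}
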